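\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Deterministic Max-Consensus in Linear Time via Superposition in Noiseless Undirected Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case order of the time that $n$ agents need to agree on the exact maximum of their real initial values, when each agent hears only a noiseless superposition of its neighbors' signals. We give a deterministic synchronous protocol that takes fewer than $348n$ steps on every connected undirected graph. It sends two real signals per step and uses neither identifiers nor knowledge of the network. The fading coefficients may be arbitrary, unknown and time-varying, provided that they are positive and common to the two signals of a step. The switching protocol of Molinari, Sta\'nczak and Raisch, which uses the same resources, is shown to need $2^{\Omega(n)}$ steps on some graphs. Conversely, every deterministic protocol with two signals per step that depend piecewise smoothly on the sender's initial value needs $n/5$ steps in the worst case. This holds for every diameter from $2$ to $n-1$, even without fading.
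\end{abstract}

\section{Introduction}
In a max-consensus problem, each agent of a network starts with a number, and all agents have to learn the largest one. If every agent can read the values of its neighbors separately, the number of steps needed is at most the diameter of the network \cite{nejad}. On a wireless medium, however, simultaneous transmissions add up, and separating them requires a schedule and many channel uses per step.

Molinari, Sta\'nczak and Raisch \cite{msr} showed that no separation is needed. In their deterministic switching protocol, each agent sends two signals per step and obtains an average of its neighbors' values. Their main result \cite[Proposition 6]{msr} is finite-time max-consensus on every connected undirected graph over an ideal channel. It gives no bound on the number of steps. Molinari, Agrawal, Sta\'nczak and Raisch \cite{masr} extended finite-time convergence of this switching rule to unknown fading and to strongly connected directed graphs.

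Quantitative results are available in other settings. Iutzeler, Ciblat and Jakubowicz \cite{icj} analyze randomized protocols with one transmitter at a time. Stich et al.\ \cite{stich} study the classical protocol under random link failures. Soft-max methods \cite{zhang} compute an approximation of the maximum. The scheme of Agrawal, Frey and Sta\'nczak \cite{afs} tolerates noise and scales logarithmically in $n$ on a star, but it uses a coordinator and random bits, and its time bound grows with the word length of the inputs. The bounds of \cite{bdv} for anonymous networks with one-bit messages also depend on the word length.

We stay with the problem of \cite{msr}, that is, with deterministic protocols, exact real values, undirected graphs and no noise. We prove three results.
\begin{itemize}
\item Anonymous agents that know nothing about the network reach max-consensus in fewer than $348n$ steps, with two signals per step and under arbitrary positive fading common to both signals (Proposition~\ref{prop:main}).
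\item Linear time is optimal, for every diameter between $2$ and $n-1$, among deterministic protocols with a fixed number of piecewise smooth signals per step. This is true even for an ideal channel and for agents that have identifiers and know the graph (Proposition~\ref{prop:lower}).
\item The protocol of \cite{msr} can take $2^{n/9-1}$ steps or more on the ideal channel (Proposition~\ref{prop:exp}). The worst-case time thus drops from at least exponential to linear.
\end{itemize}
We know of no earlier linear upper bound, or lower bound of this kind, for this problem.

Several ingredients are borrowed. The normalization by a second signal, and the rule that an agent below an average falls silent, come from \cite{msr,masr}. Competition between candidates over doubling distances is classical in leader election \cite{hs}, as is the use of fragment sizes to obtain linear time \cite{awerbuch}. Our waves are those of beeping networks \cite{gh}. The new difficulty is that a receiver cannot tell an original value from a mixture of values, and that removing a mixture may take as many steps as there are values.

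Section~\ref{sec:problem} fixes the model. Section~\ref{sec:local} develops three local operations, which Section~\ref{sec:linear} combines into the linear-time protocol. Section~\ref{sec:lower} contains the lower bound, Section~\ref{sec:comp} the comparison with the switching protocol, and Section~\ref{sec:concl} some open questions.

\subsection{Notation}
Throughout, $(\mathcal N,\mathcal A)$ is a connected undirected graph with $n\ge2$ nodes, and $N_i$ is the set of neighbors of $i$. The graph distance is $d(i,j)$, and
\[
B(i,r)=\{j\in\mathcal N\mid d(i,j)\le r\},\qquad B(\mathcal S,r)=\bigcup_{s\in\mathcal S}B(s,r).
\]
A \emph{leaf} is a node with one neighbor. A \emph{strict average} of finitely many numbers is a convex combination in which all weights are positive. The symbol $\bot$ denotes an empty register.

\section{Problem Description}\label{sec:problem}
Agent $i\in\mathcal N$ has an initial value $x_{i_0}\in\mathbb R_{\ge0}$ and an information state $x_i(k)$, where $x_i(1)=x_{i_0}$. Initial values may coincide. Let $x^*=\max_i x_{i_0}$. As in \cite{msr}, the agents start together, work in synchronous steps $k=1,2,\dots$, send and receive simultaneously, and compute exactly with real numbers.

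\begin{definition}
Max-consensus is reached \emph{within $T$ steps} if $x_i(k)=x^*$ for all $i\in\mathcal N$ and all $k>T$.
\end{definition}

\subsection{Interference Model}
In step $k$, each agent $j$ sends two orthogonal real signals $\tau_j(k)$ and $\tau_j'(k)$. Agent $i$ receives
\begin{equation}\label{eq:mac}
z_i(k)=\sum_{j\in N_i}h_{ij}(k)\tau_j(k),\qquad
z_i'(k)=\sum_{j\in N_i}h_{ij}(k)\tau_j'(k).
\end{equation}
The coefficients are unknown to the agents, and we assume only that $h_{ij}(k)>0$. They need not be symmetric or bounded away from zero, and they may be chosen by an adversary who sees all states. The \emph{ideal channel} of \cite{msr} is the case $h_{ij}(k)=1$. In \cite{masr}, the coefficients in \eqref{eq:mac} are independent and identically distributed.

\section{Local Operations}\label{sec:local}
\subsection{Communication Protocol}
Each agent $i$ has a register $v_i\in\mathbb R_{\ge0}\cup\{\bot\}$. In every step it sends $(\tau_i,\tau_i')=(v_i,1)$ if $v_i\ne\bot$, and $(0,0)$ otherwise. It then sets
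\begin{equation}\label{eq:avg}
v_i\leftarrow
\begin{cases}
(\tau_i+z_i)/(\tau_i'+z_i')&\text{if }\tau_i'+z_i'>0,\\
\bot&\text{otherwise.}
\end{cases}
\end{equation}
Our protocol uses the channel in no other way.

Let $\mathcal P\subseteq\mathcal N$, and let each $i\in\mathcal P$ hold a value $f(i)$. In a \emph{mixing} of $(\mathcal P,f)$, the agents in $\mathcal P$ load $f(i)$ into their registers, all others load $\bot$, and \eqref{eq:avg} is iterated. We write $v_i(t)$ for the register after $t$ steps of the mixing.

\begin{proposition}\label{prop:mix}
If $\mathcal P\cap B(i,t)=\emptyset$, then $v_i(t)=\bot$. Otherwise, $v_i(t)$ is a strict average of the numbers $f(j)$, $j\in\mathcal P\cap B(i,t)$.
\end{proposition}
\begin{proof}
The claim holds for $t=0$. By \eqref{eq:mac} and \eqref{eq:avg}, $v_i(t+1)$ is a strict average of the nonempty registers $v_j(t)$, $j\in B(i,1)$, and it is empty if there are none. Since $B(i,t+1)=\bigcup_{j\in B(i,1)}B(j,t)$, the claim follows by induction.
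\end{proof}

A \emph{wave of length $t$ from $\mathcal P$} is a mixing of $t$ steps with $f=0$. It reaches exactly the agents in $B(\mathcal P,t)$, and each of them learns its distance from $\mathcal P$.

\subsection{Elimination}
\begin{definition}
A \emph{$\rho$-conflict} in $(\mathcal P,f)$ is a pair $i,j\in\mathcal P$ with $d(i,j)\le\rho$ and $f(i)\ne f(j)$.
\end{definition}

A \emph{$\rho$-elimination} is a mixing of $\rho$ steps, after which each $i\in\mathcal P$ with $v_i(\rho)>f(i)$ is \emph{beaten} and leaves $\mathcal P$.

\begin{proposition}\label{prop:elim}
Apply $L$ successive $\rho$-eliminations to $(\mathcal P,f)$. No agent with the largest value of $f$ is beaten. If the remaining set contains a $\rho$-conflict, then the beaten agents hold at least $L$ distinct values.
\end{proposition}
\begin{proof}
The first claim follows from Proposition~\ref{prop:mix}. If a conflict remains, then there is one before each elimination. Let $a_l$ be the least value involved in a conflict before the $l$-th elimination. An agent that has value $a_l$ and is in a conflict has, within distance $\rho$, no member of $\mathcal P$ with a smaller value and at least one with a larger value. By Proposition~\ref{prop:mix}, it is beaten. Removing agents creates no conflicts, so $a_1<a_2<\dots<a_L$.
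\end{proof}

\subsection{Conflict Detection}
An agent need not notice that it is in a conflict, because larger and smaller values can average to its own. We now show that some agent nearby does notice. A \emph{$\delta$-test}, $\delta\ge1$, is a mixing of $\delta+1$ steps in which agent $i\in\mathcal N$ \emph{raises an alarm} if
\[
v_i(t)\ne\bot\quad\text{and}\quad v_i(t+2)\ne v_i(t)\qquad\text{for some }0\le t\le\delta-1.
\]

\begin{proposition}\label{prop:test}
Apply a $\delta$-test to $(\mathcal P,f)$, where $f$ takes at most $m$ values.
\begin{itemize}
\item[a)] If there is no $2\delta$-conflict, no alarm is raised.
\item[b)] Every agent in a $2\delta$-conflict is within distance $2\delta+2m$ of an agent that raises an alarm.
\end{itemize}
\end{proposition}
\begin{proof}
Let $V(i,t)=f(\mathcal P\cap B(i,t))$.

a) Let $t\le\delta-1$ and $j\in\mathcal P\cap B(i,t)$. All of $B(i,t+2)$ is within distance $2t+2\le2\delta$ of $j$. Hence $V(i,t)=V(i,t+2)=\{f(j)\}$, and $v_i(t)=v_i(t+2)$.

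b) Call $(i,t)$ a \emph{border of value $a$} if $0\le t\le\delta-1$, $V(i,t)=\{a\}$, and $v_j(t+1)>a$ for some $j\in B(i,1)$. We use two facts.

\emph{(i) If $t\le\delta$ and $|V(j,t)|\ge2$, there is a border $(i,t')$ of value $\min V(j,t)$ with $d(i,j)\le t-t'$.}
Let $a=\min V(j,t)$. Choose agents $i_0,\dots,i_t=j$ such that $i_0\in\mathcal P$, $f(i_0)=a$, and consecutive agents are equal or adjacent. The sets $V(i_l,l)$ increase from $\{a\}$ to $V(j,t)$, so they all have minimum $a$. Let $t'<t$ be the last index $l$ with $V(i_l,l)=\{a\}$. By Proposition~\ref{prop:mix}, $v_{i_{t'+1}}(t'+1)>a$. Thus $(i_{t'},t')$ is the required border.

\emph{(ii) If $(i,t)$ is a border of value $a$ and $i$ raises no alarm, there is a border $(i',t')$ of value less than $a$ with $d(i,i')\le2+t-t'$.}
Here $v_i(t+2)=v_i(t)=a$. This number is a strict average of the registers $v_j(t+1)$, $j\in B(i,1)$, and one of them exceeds $a$. Hence $v_j(t+1)<a$ for some $j\in B(i,1)$. The set $V(j,t+1)$ then contains a value less than $a$. It also contains $a$, since $B(i,t)\subseteq B(j,t+1)$. Now apply (i) to $(j,t+1)$.

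Given a $2\delta$-conflict, choose $j$ within distance $\delta$ of both its agents. Then $|V(j,\delta)|\ge2$. Apply (i) to $(j,\delta)$, and then apply (ii) until a border with an alarm is found. The values decrease, so (ii) is applied at most $m-1$ times. The time differences telescope, and the last border is within distance $\delta+2(m-1)$ of $j$.
\end{proof}

It is essential below that the distance in b) is of order $\delta+m$ rather than $\delta m$.

\section{Linear-Time Max-Consensus Protocol}\label{sec:linear}
\subsection{Candidates and Territories}
The protocol maintains a set $\mathcal S$ of \emph{candidates}. Each $s\in\mathcal S$ stores an integer radius $r_s\ge0$.

\begin{definition}
The candidates are \emph{separated} if $d(s,s')>r_s+r_{s'}$ for all $s,s'\in\mathcal S$ with different initial values. In this case, their \emph{territory} is the pair $(\mathcal P,f)$ with $\mathcal P=\bigcup_{s\in\mathcal S}B(s,r_s)$ and $f=x_{s_0}$ on $B(s,r_s)$.
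\end{definition}

Let all radii be less than $2R$. A \emph{fill} starts with empty registers and runs \eqref{eq:avg} for $2R$ steps. After $2R-r_s$ of these steps, candidate $s$ overwrites its register with $x_{s_0}$. The result is the set of agents with a nonempty register at the end, together with the contents of their registers.

\begin{proposition}\label{prop:fill}
If the candidates are separated, a fill yields their territory.
\end{proposition}
\begin{proof}
By induction on $t$, the register of $i$ at time $t$ is nonempty if and only if some $s\in\mathcal S$ satisfies $d(i,s)\le r_s-(2R-t)$, and it is then a convex combination of the values $x_{s_0}$ of such candidates. All their balls $B(s,r_s)$ contain $i$, so by separation these values coincide. Take $t=2R$.
\end{proof}

\subsection{Controller Design}
The protocol runs in \emph{epochs} $p=1,2,\dots$. Epoch $p$ uses $M=2^p$ as a guess for $n$. At its start, every agent is a candidate with radius $0$. The epoch has \emph{stages} $q=0,\dots,p-1$, with integer parameters
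\begin{equation}\label{eq:par}
R=2^q,\qquad K=2^{\lfloor\min(q,\,p-q)/2\rfloor},\qquad \delta=\frac RK,\qquad L=\frac{M}{RK}.
\end{equation}
Stage $q$ consists of $2K$ \emph{rounds} of Algorithm~\ref{alg}. Its purpose is to raise the radii from $R-1$ to $2R-1$. The epoch ends with a mixing of $M$ steps, in which the remaining candidates load their initial values.

\begin{algorithm}[ht]
\caption{One round}\label{alg}
\begin{enumerate}
\item Run a fill.
\item Apply $L$ successive $2\delta$-eliminations to its result.
\item Send a wave of length $2R$ from the agents beaten in line 2. Each candidate $s$ within distance $r_s$ of one of them withdraws from $\mathcal S$.
\item Send a wave of length $2R-2$ from the agents that withdrew in line 3. Each candidate reached by it withdraws.
\item Run a fill with the remaining candidates, and apply a $\delta$-test to its result.
\item Send a wave of length $2R+2\delta+2M/R$ from the agents that raised an alarm. Each candidate $s$ not reached by it sets $r_s\leftarrow\min(r_s+\delta,\,2R-1)$.
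\end{enumerate}
\end{algorithm}

After every step, an agent with a nonempty register sets
\begin{equation}\label{eq:state}
x_i(k+1)=\max(x_i(k),v_i),
\end{equation}
and the other agents keep their states. The schedule depends only on the step index, so all agents run the same program. Each of them stores a constant number of reals, counters and flags.

The choice $K=1$ would cost order $M$ steps in every stage, and order $M\log M$ per epoch. With \eqref{eq:par}, a round is much shorter, but it may have too few eliminations to resolve all conflicts. We show that such a failure does no harm, and that it cannot happen often.

\begin{proposition}\label{prop:inv}
Let $M\ge n$. A round preserves the following property.
\begin{itemize}
\item[(I)] The candidates are separated, they include every agent with initial value $x^*$, and $R-1\le r_s\le2R-1$ for all $s\in\mathcal S$.
\end{itemize}
\end{proposition}
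\begin{proof}
Assume (I). If $x_{s_0}=x^*$, then by Propositions~\ref{prop:fill} and \ref{prop:elim} no agent in $B(s,r_s)$ is beaten, so $s$ survives line 3. A candidate $s'$ that withdraws in line 4 is within distance $2R-2\le r_s+r_{s'}$ of some $s$ that withdrew in line 3. By separation, it has the same initial value as $s$, which is less than $x^*$.

Withdrawals preserve separation, and the bounds on the radii are clear. It remains to show that line 6 preserves separation. We may assume that at least two values remain among the candidates. Each candidate $s$ then has another candidate at distance greater than $2R-2$, and a shortest path to it shows that
\begin{equation}\label{eq:vol}
|B(s,R-1)|\ge R.
\end{equation}
For candidates with different values, these balls are disjoint. Hence at most $n/R\le M/R$ values remain.

Let $s,s'$ be remaining candidates with different values. If $d(s,s')>r_s+r_{s'}+2\delta$, they stay separated even if both radii grow. Otherwise, some $i\in B(s,r_s)$ and $i'\in B(s',r_{s'})$ form a $2\delta$-conflict in line 5. By Proposition~\ref{prop:test}, there is an alarm within distance $2\delta+2M/R$ of $i$, and likewise for $i'$. The wave of line 6 therefore reaches both $s$ and $s'$, and neither radius changes.
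\end{proof}

\begin{proposition}\label{prop:stage}
Let $M\ge n$, and let (I) hold at the start of a stage. At its end, (I) holds and every candidate has radius $2R-1$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:inv}, (I) holds after every round. Call a round \emph{good} if the set remaining after line 2 has no $2\delta$-conflict, and \emph{bad} otherwise.

A candidate $s$ that survives line 3 has no beaten agent in $B(s,r_s)$. Hence the territory in line 5 is contained in the set remaining after line 2, with the same values. In a good round, Proposition~\ref{prop:test} shows that no alarm is raised. Every remaining candidate then increases its radius by $\delta$, up to the cap $2R-1$.

In a bad round, the beaten agents hold at least $L$ distinct values, by Proposition~\ref{prop:elim}. Each beaten agent lies in the ball of a candidate with the same value. So there are candidates $s_1,\dots,s_L$, with distinct values less than $x^*$, that withdraw in line 3. The balls $B(s_l,R-1)$ are pairwise disjoint. They satisfy \eqref{eq:vol}, because a candidate with value $x^*$ exists. After line 4, no candidate is within distance $2R-2$ of any $s_l$. These balls were therefore contained in $B(\mathcal S,R-1)$ before the round, and are disjoint from it afterwards. Thus $|B(\mathcal S,R-1)|$ decreases by at least $LR=M/K$.

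This cardinality is at most $M$ and never increases during the stage. So at most $K$ of the $2K$ rounds are bad, and at least $K$ are good. Since $K\delta=R$, all remaining radii reach $2R-1$.
\end{proof}

\begin{proposition}[Linear-time max-consensus]\label{prop:main}
For every connected undirected graph with $n$ nodes, all initial values in $\mathbb R_{\ge0}$, and all positive coefficients in \eqref{eq:mac}, the protocol reaches max-consensus in fewer than $348n$ steps.
\end{proposition}
\begin{proof}
In every epoch, including those with $M<n$, all nonempty registers lie in $[0,x^*]$. By \eqref{eq:state}, the information states are nondecreasing and never exceed $x^*$.

Consider the first epoch with $M\ge n$, so that $M<2n$. Property (I) holds at its start, with $R=1$. By Proposition~\ref{prop:stage}, each stage establishes (I) for the next one, and after the last stage all radii equal $M-1$. All distances in the graph are at most $M-1$. By separation, all candidates therefore have the same value, which is $x^*$. By Proposition~\ref{prop:mix}, the final mixing puts $x^*$ into every register. From then on, all information states equal $x^*$.

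We now count the steps of an arbitrary epoch. The six lines of a round take
\[
2R,\quad 2\delta L,\quad 2R,\quad 2R-2,\quad 2R+\delta+1,\quad 2R+2\delta+2M/R
\]
steps. Since $\delta L=M/K^2$, a stage takes at most
\[
2K\Big(10R+3\delta+\frac{2M}{K^2}+\frac{2M}{R}\Big)=20KR+6R+\frac{4M}{K}+\frac{4MK}{R}
\]
steps. We sum over $q=0,\dots,p-1$ and write $e=p-q\ge1$. Then $\sum_qR<M$, and
\begin{gather*}
\sum_qKR\le M\sum_{e\ge1}2^{-\lceil e/2\rceil}=2M,\qquad
\sum_q\frac KR\le\sum_{q\ge0}2^{-\lceil q/2\rceil}=3,\\
\sum_q\frac1K\le\sum_{q\ge0}2^{-\lfloor q/2\rfloor}+\sum_{e\ge1}2^{-\lfloor e/2\rfloor}=7.
\end{gather*}
Including the final mixing, an epoch takes at most $(40+6+28+12+1)M=87M$ steps. The guesses up to the first one with $M\ge n$ sum to less than $4n$. The total is therefore less than $348n$.
\end{proof}

If a power of two $M\ge n$ is known in advance, the agents can run that epoch alone and halt within $87M$ steps.

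\section{Lower Bound}\label{sec:lower}
Linear time is clearly necessary on a path. On a network of small diameter, one might expect superposition to allow much faster protocols. This section rules that out for a large class of deterministic protocols. The channel is ideal, each agent may send $c\ge1$ orthogonal real signals per step, and the agents may have identifiers and know the graph.

\begin{definition}
A function $\mathbb R_{>0}\to\mathbb R$ is \emph{piecewise smooth} if it is $C^1$ on a dense open subset of $\mathbb R_{>0}$. A deterministic protocol is \emph{piecewise smooth} if, for each agent and each fixed history of received signals, each signal sent next is a piecewise smooth function of that agent's initial value.
\end{definition}

The dependence on the received signals is unrestricted, and so is the computation of the information state. Thresholds, quantizers of any finite resolution, powers and exponentials are all allowed. For our protocol and for that of \cite{msr}, the functions in question are piecewise affine with finitely many pieces.

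Some restriction of this kind is unavoidable. Agent $j\in\{1,\dots,n\}$ could write the binary digits of $x_j/(1+x_j)$ into the decimal places congruent to $j$ modulo $n$. A single noiseless sum would then reveal all values of the neighbors.

We first study a query problem. A \emph{sum query} to an unknown vector $\xi\in\mathbb R_{>0}^m$ is a tuple of piecewise smooth functions $\phi_1,\dots,\phi_m$. Its answer is $\sum_j\phi_j(\xi_j)$. Related linear lower bounds for the maximum are due to Rabin \cite{rabin}, for sign tests of analytic functions, and to Wagstaff et al.\ \cite{wagstaff}, for nonadaptive sums of continuous functions that are the same for all $j$. Here the answers are real numbers, the queries are adaptive, and discontinuities are allowed.

\begin{proposition}\label{prop:query}
Let $2Q<m$. For every deterministic strategy that asks $Q$ sum queries, each depending arbitrarily on the earlier answers, there are two vectors with the same answers and different maxima.
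\end{proposition}
\begin{proof}
A \emph{position} for a sequence of answers consists of a point $\xi^\circ\in\mathbb R_{>0}^m$, a partition of $\{1,\dots,m\}$ into sets $W,F,U$, and maps $\Phi_j$ into $\mathbb R^{|W|}$ that are $C^1$ near $\xi_j^\circ$, with the following properties.
\begin{itemize}
\item[(P1)] Every $\xi$ near $\xi^\circ$ in $\mathcal X=\{\xi\mid\sum_j\Phi_j(\xi_j)=\sum_j\Phi_j(\xi_j^\circ)\}$ produces these answers.
\item[(P2)] The derivatives $\Phi_j'(\xi_j^\circ)$, $j\in W$, form a basis of $\mathbb R^{|W|}$. Those with $j\in F$ are linearly independent.
\item[(P3)] $U$ is the set of indices at which $\xi^\circ$ attains its maximum.
\end{itemize}
By (P2), $|F|\le|W|$, so $|U|\ge m-2|W|$. By the implicit function theorem, $(\xi_F,\xi_U)$ are $C^1$ coordinates on $\mathcal X$ near $\xi^\circ$. Call a point of $\mathcal X$ \emph{tied} if its coordinates in $U$ are equal. Any tied point close enough to $\xi^\circ$ can replace $\xi^\circ$ in a position.

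We claim that, for each $k\le Q$, some sequence of $k$ answers has a position with $|W|\le k$. For $k=Q$, we can then raise the common value of the coordinates in $U$ slightly, staying in $\mathcal X$. This changes the maximum but not the answers, which proves the proposition.

For $k=0$, take $\xi^\circ=(1,\dots,1)$ and $W=F=\emptyset$. Suppose that the claim holds for some $k<Q$. Among the positions for these $k$ answers with $|W|\le k$, choose one with $|F|$ as large as possible. Note that $|U|\ge m-2k\ge3$. Let $(\phi_j)$ be the next query.

\emph{Step 1: near $\xi^\circ$, the set $\mathcal X$ has $C^1$ coordinates $(\eta,\xi_U)$ in which $\xi_W$ depends only on $\eta$.}
Let $E(\xi)$ be the span of the vectors $\Phi_j'(\xi_j)$, $j\in F$. For all $\xi\in\mathcal X$ near $\xi^\circ$ and all $l\in U$, we have $\Phi_l'(\xi_l)\in E(\xi)$. Indeed, suppose this fails at points arbitrarily close to $\xi^\circ$. At such a point, keep $\xi_F$ and $\xi_l$, give the other coordinates in $U$ a common value slightly above $\xi_l$, and adjust $\xi_W$ so as to stay in $\mathcal X$. Moving $l$ to $F$ then gives a position with a larger set $F$, a contradiction.

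Thus the differential of $G=\sum_{j\notin W}\Phi_j(\xi_j)$ has range $E(\xi)$. Choose a linear map $\pi$ into $\mathbb R^{|F|}$ that is injective on $E(\xi^\circ)$, and hence on $E(\xi)$ for nearby $\xi$. Put $\eta=\pi G$. By the inverse function theorem, $(\eta,\xi_U)$ are local coordinates. At fixed $\eta$, the derivatives of $G$ with respect to $\xi_U$ lie both in $E(\xi)$ and in the kernel of $\pi$, so they vanish. Hence $G$ depends only on $\eta$. By (P2) and the equation of $\mathcal X$, $G$ determines $\xi_W$ locally.

\emph{Step 2: we may assume that each $\phi_j$ is $C^1$ near $\xi_j^\circ$.}
Treat the indices in turn. Suppose first that $\xi_j$ is nonconstant on the tied points of every neighborhood of $\xi^\circ$. The tied points in a small coordinate box form a connected set, so $\xi_j$ takes an interval of values on them. We can therefore move $\xi^\circ$ to an arbitrarily close tied point such that $\phi_j$ is $C^1$ near $\xi_j^\circ$.

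Otherwise, $\xi_j$ is constant on the tied points near $\xi^\circ$. This forces $j\in W$. By Step 1, $\xi_j$ is then constant on all of $\mathcal X$ near $\xi^\circ$. We replace $\phi_j$ by the constant $\phi_j(\xi_j^\circ)$, which does not change the answer there. Sufficiently small moves preserve Step 1 and what has been achieved for earlier indices.

\emph{Step 3: choice of the answer.}
Regard $H=\sum_j\phi_j(\xi_j)$ as a function of the coordinates $(\xi_F,\xi_U)$ on $\mathcal X$. Let $J(\xi_W)$ be the matrix with columns $\Phi_j'(\xi_j)$, and $w(\xi_W)$ the row with entries $\phi_j'(\xi_j)$, for $j\in W$. For $l\notin W$,
\begin{equation}\label{eq:schur}
\partial_lH=\phi_l'(\xi_l)-w(\xi_W)J(\xi_W)^{-1}\Phi_l'(\xi_l).
\end{equation}
Put $\Psi_j=(\Phi_j,\phi_j)$. Expression \eqref{eq:schur} is a Schur complement. It is nonzero exactly when the vectors $\Psi_j'(\xi_j)$, $j\in W\cup\{l\}$, form a basis of $\mathbb R^{|W|+1}$. There are three cases.
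\begin{itemize}
\item[a)] For some $l\in U$, $\partial_lH\ne0$ at points arbitrarily close to $\xi^\circ$. At such a point, keep $\eta$ and $\xi_l$, and give the other coordinates in $U$ a common value slightly above $\xi_l$. By Step 1, $\xi_W$ does not change, so \eqref{eq:schur} stays nonzero. Take the resulting point as the new $\xi^\circ$.
\item[b)] Case a) fails, but for some $l\in F$, $\partial_lH\ne0$ at points arbitrarily close to $\xi^\circ$. Now $H$ depends locally only on $\xi_F$, so these points can be chosen tied. Take one as the new $\xi^\circ$.
\item[c)] $H$ is constant near $\xi^\circ$.
\end{itemize}
In all cases the answer is $H(\xi^\circ)$. In case c), we keep the position. In cases a) and b), we move $l$ to $W$ and replace every $\Phi_j$ by $\Psi_j$. Then (P1) and (P3) hold by construction. Property (P2) holds for $W$ by \eqref{eq:schur}, and for $F$ because appending a coordinate preserves linear independence. The new position has $|W|\le k+1$.
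\end{proof}

\begin{proposition}[Optimality]\label{prop:lower}
For all integers $2\le D\le n-1$, there is a tree with $n$ nodes and diameter $D$ with the following property. If a deterministic piecewise smooth protocol with $c$ signals per step reaches max-consensus on this tree, over the ideal channel, within $T$ steps for all initial values, then
\[
T\ge\frac{n}{2c+1}.
\]
\end{proposition}
\begin{proof}
Take a path with $D$ nodes, and attach $m=n-D$ new leaves to one of its ends, called the hub. The diameter is $D$. After fewer than $D$ steps, the state of the other end does not depend on the values of the new leaves. Hence $T\ge D$.

Now give the value $0$ to all nodes of the path, and values $\xi_1,\dots,\xi_m>0$ to the new leaves. In each step, these leaves affect the rest of the network only through the $c$ sums of their signals. The sums from earlier steps determine all signals that the hub has sent, and therefore the history received by each new leaf. Each new sum is thus the answer to a sum query that is determined by earlier answers. After $T$ steps, the state of the hub is a function of $cT$ answers, and it must equal $\max_j\xi_j$. By Proposition~\ref{prop:query}, $2cT\ge n-D$. Adding $T\ge D$ gives the claim.
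\end{proof}

For $c=2$, the best worst-case time in this class of protocols therefore lies between $n/5$ and $348n$, for each diameter $2\le D\le n-1$.

\section{Comparison with the Switching Protocol}\label{sec:comp}
In the protocol of \cite{msr}, agent $i$ has a flag $y_i(k)$, with $y_i(1)=1$. We say that it \emph{speaks at $k$} if $y_i(k)=1$. Let $u_i(k)$ be the mean of the states of its speaking neighbors, or $0$ if there are none. The update is
\begin{equation}\label{eq:old}
\begin{aligned}
x_i(k+1)&=\max(x_i(k),u_i(k)),\\
y_i(k+1)&=
\begin{cases}
\prod_{t=k/2}^{k}y_i(t)&\text{if }k\in\{2,4,8,\dots\},\\
1&\text{otherwise, if }x_i(k)\ge u_i(k),\\
0&\text{otherwise.}
\end{cases}
\end{aligned}
\end{equation}
The next result shows that no sharper analysis of \eqref{eq:old} can give a polynomial bound.

\begin{proposition}\label{prop:exp}
For every $n\ge6$ divisible by $3$, there are a connected undirected graph with $n$ nodes and initial values in $\{0,1\}$ for which \eqref{eq:old} needs at least $2^{n/9-1}$ steps on the ideal channel.
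\end{proposition}
\begin{proof}
Let $n=3(\ell+1)$. Take triangles $\{b_j,b_j',e_j\}$, $0\le j\le\ell$, and for $j<\ell$ join both $b_j$ and $b_j'$ to both $b_{j+1}$ and $b_{j+1}'$. The initial value is $1$ on triangle $0$, and $0$ elsewhere.

An agent \emph{rises at $k$} if its state increases in step $k$. Call step $k$ \emph{ordinary} if $k\ge2$ and $k-1\notin\{2,4,8,\dots\}$. At an ordinary step $k$, an agent speaks if and only if it did not rise at $k-1$. By symmetry, $b_j$ and $b_j'$ always have the same state and flag. By induction on $k$, we have $x_{e_j}\le x_{b_j}$ and $x_{b_{j+1}}\le x_{b_j}$. Two facts follow.
\begin{itemize}
\item[(i)] The agents $e_j$ and $b_{j+1}$ can rise only when $b_j$ speaks.
\item[(ii)] The agent $b_j$ cannot rise to $1$ while it speaks, because it then hears $b_j'$.
\end{itemize}

Suppose that $b=b_j$, $j\ge1$, rises to $1$ at a step $k$ such that $k-2$, $k-1$ and $k$ are ordinary. Write $a=b_{j-1}$ and $e=e_j$. At $k$, agent $b$ hears only the value $1$. So $a$ speaks and has state $1$, while $b$ and $e$ are silent. Hence $b$ and $e$ rose at $k-1$, and $a$ did not. By (i), $a$ and $b$ spoke at $k-1$, so neither rose at $k-2$. In particular, $x_a(k-2)=1$.

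If $b$ had spoken at $k-2$, then $e$ would have copied its state and could not have risen at $k-1$. So $b$ was silent at $k-2$, which means that it rose at $k-3$. By (i), $a$ spoke at $k-3$. By (ii), $a$ already had state $1$ at $k-3$, and therefore it spoke at $k-2$. As $b$ was silent at $k-2$, fact (i) shows that neither $e$ nor $b_{j+1}$, if present, rose at $k-2$.

Thus $b$ and all its neighbors have the same states at $k-2$ and at $k-1$, and they all speak at $k-1$. Consider the sum of $x_i-x_b$ over the speaking neighbors $i$ of $b$. At $k-2$ it is nonpositive, since $b$ did not rise, and it includes the terms of $b_{j-1}$ and $b_{j-1}'$. The terms added at $k-1$ are nonpositive. So $b$ did not rise at $k-1$, a contradiction.

The agents $b_1,\dots,b_\ell$ reach $1$ in distinct steps. By the above, each of these steps is $1$, $2$, or of the form $2^p+r$ with $p\ge1$ and $r\in\{1,2,3\}$. Among the first $T$ steps, at most $2+3\log_2T$ have this form. Hence $T\ge2^{(\ell-2)/3}=2^{n/9-1}$.
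\end{proof}

This is a comparison of worst cases. The constant in Proposition~\ref{prop:main} is large and has not been optimized, and \eqref{eq:old} may well be faster on small or typical networks.

\section{Conclusion}\label{sec:concl}
On connected undirected graphs with a noiseless channel, two superposed signals per step suffice for deterministic exact max-consensus in linear time. Among deterministic piecewise smooth protocols, identifiers, knowledge of the graph and the absence of fading can improve the worst case by at most a constant factor. Our protocol uses links in both directions, so it does not cover the directed graphs of \cite{masr}. It also relies on exact comparisons of real numbers. Whether a version of it withstands receiver noise remains open.

\begin{thebibliography}{99}
\bibitem{msr} F. Molinari, S. Sta\'nczak and J. Raisch, ``Exploiting the superposition property of wireless communication for max-consensus problems in multi-agent systems,'' arXiv:1805.06724, 2018.
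\bibitem{masr} F. Molinari, N. Agrawal, S. Sta\'nczak and J. Raisch, ``Max-consensus over fading wireless channels,'' \emph{IEEE Trans. Control of Network Systems}, 2021; arXiv:2005.05629.
\bibitem{nejad} B. M. Nejad, S. A. Attia and J. Raisch, ``Max-consensus in a max-plus algebraic setting: The case of fixed communication topologies,'' in \emph{Proc. ICAT}, 2009.
\bibitem{icj} F. Iutzeler, P. Ciblat and J. Jakubowicz, ``Analysis of max-consensus algorithms in wireless channels,'' \emph{IEEE Trans. Signal Processing}, vol. 60, pp. 6103--6107, 2012.
\bibitem{stich} K. Stich, B. Perner, F. Laue, T. Reissland and N. Franchi, ``Convergence time distributions for max-consensus over unreliable networks,'' arXiv:2604.16069, 2026.
\bibitem{zhang} S. Zhang, C. Tepedelenlio\u{g}lu, M. K. Banavar and A. Spanias, ``Max consensus in sensor networks: Non-linear bounded transmission and additive noise,'' arXiv:1602.01128, 2016.
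\bibitem{afs} N. Agrawal, M. Frey and S. Sta\'nczak, ``A scalable max-consensus protocol for noisy ultra-dense networks,'' arXiv:1903.02885, 2019.
\bibitem{bdv} T. Blanc, G. A. Di Luna and G. Viglietta, ``Computing in anonymous dynamic networks with one-bit communications,'' arXiv:2607.08358, 2026.
\bibitem{hs} D. S. Hirschberg and J. B. Sinclair, ``Decentralized extrema-finding in circular configurations of processors,'' \emph{Comm. ACM}, vol. 23, pp. 627--628, 1980.
\bibitem{awerbuch} B. Awerbuch, ``Optimal distributed algorithms for minimum weight spanning tree, counting, leader election, and related problems,'' in \emph{Proc. STOC}, 1987.
\bibitem{gh} M. Ghaffari and B. Haeupler, ``Near optimal leader election in multi-hop radio networks,'' in \emph{Proc. SODA}, 2013; arXiv:1210.8439.
\bibitem{rabin} M. O. Rabin, ``Proving simultaneous positivity of linear forms,'' \emph{J. Computer and System Sciences}, vol. 6, pp. 639--650, 1972.
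\bibitem{wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, I. Posner and M. Osborne, ``On the limitations of representing functions on sets,'' in \emph{Proc. ICML}, 2019; arXiv:1901.09006.
\end{thebibliography}
\end{document}
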